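\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Dyadic Regression on Differences, Sums, and Distances:\\
Root-$n$ Specification Tests in Every Dimension\\ at Every H\"older Exponent}
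\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dyadic regressions commonly control for differences, sums, great-circle
distances, and agreement indicators of node attributes. We test whether the
conditional mean is an unknown function of such controls alone. With
independent observations, root-$n$ estimation of the relevant moments needs
smoothness proportional to the number of controls. We show that this
requirement disappears when the outcome is bounded, each control is computed
from its own block of attributes, and the attributes have a bounded joint
density. For any fixed number of controls, one Cram\'er--von Mises test
controls asymptotic size uniformly over every H\"older ball, however small
the exponent, with or without degeneracy. It is asymptotically exact under
nondegeneracy, consistent against fixed alternatives, and detects local
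departures at the root-$n$ rate, where $n$ is the number of nodes. The same
method gives root-$n$ inference on the coefficient of a regressor that is
bilinear in node features. When $k$ binary agreement indicators enter through
an unrestricted function and the density bound is fixed, the minimax rate for
the within-cell regression coefficient is $\min\{1,n^{-1/2}+k/n\}$. With
independent dyads, uniform consistency already requires $k=O(\log n)$. The
procedure uses an exhaustive search, and we make no claim of computational
efficiency.
\end{abstract}

\section{Introduction}

The regressors in a dyadic study are usually built from attributes of the two
nodes. Familiar examples are geographic distance, a gap in age or wealth, a
sum of log incomes, and an indicator of a shared language or religion
\citep{fg2007}. Theory seldom says how these variables enter the conditional
mean. The substantive question is often whether anything else matters once
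they are held fixed.

\citet{hls2026} develop omnibus tests of a parametric dyadic regression. Their
application asks a question of the kind just described: whether distance alone
accounts for gaps in housing prices. To bring it within a parametric theory,
they round distance to 20 bands. With several controls, a fixed number of
bands leaves a bias and a growing number leaves the cells empty.

For general controls this difficulty cannot be avoided. With $N$ independent
observations, $k$ controls, and regression functions of H\"older exponent
$s<k/4$, an expected conditional covariance cannot be estimated faster than
$N^{-4s/(4s+k)}$ \citep{robins2009}. Even if all $n(n-1)/2$ dyads were
independent, the rate $n^{-1/2}$ would therefore require $s\ge k/12$. We show
that for the controls listed above it is attained for every $k$ and every
$s>0$. We assume that the outcome is bounded, that each control uses its own
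block of attributes, and that the attributes have a bounded joint density.
That density need not be continuous or bounded away from zero. The omitted
variables may depend on the attributes in any way, and the errors may contain
latent node effects and interactions.

Our first contribution is a finite-sample expansion. The target is the
covariance between the outcome and an instrument across dyads with matched
controls. The matching may be so fine that the sample contains no matched
dyads. We construct an estimator of this covariance that is linear in the
nodes up to a remainder of order $\ell_n/n$, where $\ell_n$ is the
\emph{logarithm} of $n$ times the number of basis functions used for matching
(Theorem~\ref{thm:expansion}). The constant depends only on the density bound.
Because resolution has a logarithmic cost, any H\"older condition removes the
matching bias.

Our second contribution is inference. A Cram\'er--von Mises (CvM) test with
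node multipliers has uniform asymptotic level over all degrees of degeneracy
and is uniformly exact under nondegeneracy (Theorem~\ref{thm:test}). For a
fixed number of controls, one choice of resolution serves every $s>0$ and
gives a remainder of order $(\log n)^2/n$. The test is consistent and detects
local departures at the root-$n$ rate (Corollary~\ref{cor:main}). We also
obtain root-$n$ confidence intervals for the coefficient of a regressor such
as a same-region indicator in a partially linear model
(Corollary~\ref{cor:coef}).

Our third contribution is a matching lower bound. Let $k$ binary agreement
indicators enter through an arbitrary function of their $2^k$ patterns. Under
a fixed density bound, the minimax rate for the within-cell regression
coefficient is $\min\{1,n^{-1/2}+k/n\}$, with no logarithmic gap
(Theorem~\ref{thm:minimax}). Root-$n$ estimation is thus possible exactly when
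$k=O(\sqrt n)$, and uniformly consistent estimation exactly when $k=o(n)$.
With independent dyads, the latter fails once $2^k/n^4\to\infty$.

The argument starts from a classical fact: a convolution of two bounded
functions has absolutely summable Fourier coefficients. Retaining the large
coefficients is a standard step in additive combinatorics \citep{taovu2006},
and \citet{barron1993} derives dimension-free approximation rates from
Fourier summability. \citet{frees1994} and \citet{gm2007} show that densities
of sums and interpoint distances can be estimated at the root-$n$ rate under
regularity conditions. In our problem, summability alone bounds the bias by
$\sqrt{\ell_n/n}$, which is too large for root-$n$ inference. The additional
step is to select frequencies from the dyadic outcomes too. The node-level
variances of the outcome coefficients are summable over frequencies, so all
but a few of these coefficients are nearly degenerate and can be estimated
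almost at the rate $1/n$.

The density-weighted moment follows the significance tests of
\citet{fanli1996} and \citet{dgm2001}, whose smoothness requirements grow with
the dimension; see \citet{songyuan2026} for recent work on such tests. The
indicator instruments follow \citet{stute1997}, and the partially linear model
is that of \citet{robinson1988}. U-statistics with projection kernels and
sample splitting are used by \citet{robins2008}, and node multipliers by
\citet{ddg2021}. For dyadic data, \citet{gnp2021} and \citet{bravo2026} study
nonparametric regression, \citet{chiang2021} develop debiased inference under
rate conditions on the nuisance estimators, and \citet{ding2026} tests
parametric network formation models. We know of no earlier root-$n$ result for
dyadic regression that holds at every dimension and H\"older exponent.

Section~\ref{sec:setup} describes the model and the controls.
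Section~\ref{sec:inference} gives the estimator and the tests, and
Section~\ref{sec:minimax} gives the minimax rate. All proofs are in the
supplement. The paper is theoretical and reports no simulations.

\section{Model Setup}\label{sec:setup}

\subsection{Sampling and null hypothesis}

We observe node covariates $X_i=(W_i,V_i)\in\R^p$ for $i=1,\ldots,n$, with
$n\ge8$, and outcomes $Y_{ij}=Y_{ji}$ for $i\ne j$. The attributes $W_i$ lie
in a space $\calW$ with a reference probability measure $\lambda$. The
controls are
\[
 D_{ij}=\phi(W_i,W_j)
\]
for a known symmetric map $\phi$. The vector $V_i$ holds any other observed
characteristics.

\begin{assumption}[Sampling]\label{ass:sampling}
(i) There are i.i.d.\ variables $U_i$ and $U_{ij}=U_{ji}$ such that $X_i$ is a
fixed function of $U_i$ and $Y_{ij}=\tau(U_i,U_j,U_{ij})$, with $\tau$
symmetric in $(U_i,U_j)$.
(ii) $|Y_{ij}|\le1$.
(iii) $W_i$ has a density with respect to $\lambda$ that is at most $L$.
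\end{assumption}

Part (i) is the usual exchangeable-array model. Write $\calP(L)$ for the class
of data-generating processes that satisfy Assumption~\ref{ass:sampling}, with
$L\ge1$ fixed. We test
\begin{equation}\label{eq:null}
 H_0:\quad E[Y_{12}\mid X_1,X_2]=m(D_{12})\quad\text{a.s., for some function }m.
\end{equation}
Let $\nu$ be the law of $\phi(W,W')$ when $W$ and $W'$ are independent with
law $\lambda$. Then $D_{12}$ has a density $p_D\le L^2$ with respect to $\nu$.
The notation $x\lesssim y$ means that $x\le cy$ for a constant $c$ depending
only on $L$.

\subsection{Harmonic controls}

\begin{assumption}[Harmonic controls]\label{ass:harmonic}
There are a countable set $\Xi$ containing $0$ and measurable maps
$u_\xi:\calW\to\mathbb C^{d_\xi}$, $\xi\in\Xi$, with $\|u_\xi(w)\|=1$,
$d_0=1$, and $u_0\equiv1$, such that:
(i) the coordinates of the maps $\sqrt{d_\xi}\,u_\xi$, $\xi\in\Xi$, form an
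orthonormal system in $L_2(\lambda)$;
(ii) $u_\xi(w)^\top u_\xi(w')=\chi_\xi(\phi(w,w'))$ for functions $\chi_\xi$
whose linear span is dense in $L_2(\nu)$.
\end{assumption}

The transpose in (ii) involves no conjugation. We call $\xi$ a frequency.
Parts (i) and (ii) imply that $(\sqrt{d_\xi}\,\chi_\xi)_{\xi\in\Xi}$ is an
orthonormal basis of $L_2(\nu)$. The following \emph{standard controls}, each
with uniform $\lambda$, motivate the assumption.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The difference $\pm(w-w')$, recorded up to sign, on $(\R/\Z)^d$.
\item The sum $w+w'$ on $\R/\Z$.
\item The great-circle distance on the unit sphere in $\R^3$.
\item The agreement indicator $\ind\{w=w'\}$ on a finite set with at least two elements.
\end{enumerate}
A bounded real attribute is first rescaled to $[0,1/4]$, so that reduction
modulo one has no effect. For $d=1$, (a) is the absolute difference. For
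$d>1$, every norm of $w-w'$ is a function of (a), so controlling for (a) also
controls for Euclidean or any other normed distance.

A \emph{standard vector of controls} lists several controls of these types,
each computed from its own block of $W_i$. Then $\calW$ is a product of $k$
factors, each a circle, a sphere, or a finite set. The blocks may be
dependent. We write $\dist$ for the Euclidean combination of the natural
distances between values of the individual controls.

\subsection{Matched moments}

A \emph{matching kernel} is a function
\begin{equation}\label{eq:kernel}
 K(t,t')=\sum_{\xi\in\Xi_n}\kappa_\xi d_\xi\,\chi_\xi(t)\overline{\chi_\xi(t')}
\end{equation}
that is real and nonnegative $\nu\otimes\nu$-almost everywhere. Here
$\Xi_n\subset\Xi$ is finite and contains $0$, $\kappa_\xi\in[0,1]$, and
$\kappa_0=1$. Set $\kappa_\xi=0$ outside $\Xi_n$. Such a kernel is symmetric
and satisfies $\int K(t,t')\,d\nu(t')=1$. Define
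\begin{equation}\label{eq:rate}
 \ell_n=\log(n|\Xi_n|),\qquad r_n=\ell_n/n .
\end{equation}

\begin{lemma}[Standard controls]\label{lem:standard}
Every standard vector of controls satisfies Assumption~\ref{ass:harmonic}. For
each integer $M\ge1$ it has a matching kernel, called the kernel of order $M$,
with
\[
 |\Xi_n|\le(2M+1)^k,\qquad
 \iint K(t,t')\dist(t,t')^2\,d\nu(t)\,d\nu(t')\le c_0k/M,
\]
where $c_0$ is a numerical constant. For each $\xi$, $\kappa_\xi\to1$ as
$M\to\infty$. If all controls are agreement indicators, then $|\Xi_n|=2^k$ and
$K(t,t')=0$ for $t\ne t'$.
\end{lemma}

\begin{assumption}[Bilinear instrument]\label{ass:instrument}
The instrument is $C_{ij}=\Lambda(a(X_i),a(X_j))$. Here $a$ is a known
measurable map into the unit ball of a real separable Hilbert space $\HH_0$,
and $\Lambda$ is a known symmetric bilinear map into a real separable Hilbert
space $\HH$, with $\|\Lambda(x,y)\|\le\|x\|\|y\|$.
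\end{assumption}

Scalar examples are $V_iV_j$ with $|V_i|\le1$, and $\ind\{V_i=V_j\}$ with any
countable set of categories. The \emph{omnibus instrument} is
\[
 C_{ij}(x,y)=\tfrac12\bigl[\ind\{X_i\preceq x\}\ind\{X_j\preceq y\}
                  +\ind\{X_j\preceq x\}\ind\{X_i\preceq y\}\bigr]
\]
in $\HH=L_2(\mu\otimes\mu)$, where $\preceq$ is the coordinatewise order and
$\mu$ is a fixed probability measure on $\R^p$ with a positive density.

The matched moment and its bias under the null are described by
\begin{align}
 \Delta_n&=\tfrac12E\bigl[K(D_{12},D_{34})(Y_{12}-Y_{34})(C_{12}-C_{34})\bigr],
 \label{eq:Delta}\\
 b_n(m)&=E\bigl[K(D_{12},D_{34})\,|m(D_{12})-m(D_{34})|\bigr].\nonumber
\end{align}

\begin{lemma}[Characterization of the null]\label{lem:ident}
Suppose Assumptions~\ref{ass:sampling}--\ref{ass:instrument} hold.
(i) Under $H_0$, $\|\Delta_n\|\le b_n(m)$.
(ii) Fix the process, the controls, and the instrument. If $\kappa_\xi\to1$
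for every $\xi$, then
\[
 \Delta_n\to\Delta=E\bigl[\{Y_{12}-E(Y_{12}\mid D_{12})\}\,C_{12}\,p_D(D_{12})\bigr].
\]
For the omnibus instrument, $\Delta=0$ if and only if $H_0$ holds.
\end{lemma}

For $0<s\le1$, call $m$ \emph{$(s,H)$-H\"older} if
$|m(t)-m(t')|\le H\dist(t,t')^s$ on the support of $D_{12}$. For the kernel of
order $M$, Lemma~\ref{lem:standard} and Jensen's inequality give
\begin{equation}\label{eq:holder}
 b_n(m)\le L^4H(c_0k/M)^{s/2}.
\end{equation}
The bias is therefore polynomial in $1/M$, whereas $\ell_n$ is logarithmic in
$M$.

\section{Specification Tests and Inference}\label{sec:inference}

\subsection{Estimating the matched moment}

The sample analogue of \eqref{eq:Delta} fails when $K$ is so concentrated that
no two dyads are matched. We replace $K$ by a data-selected part of its
expansion. For $S\subset\Xi_n$ and distinct nodes $i,j,i',j'$, let
\begin{align*}
 K_S(t,t')&=\re\sum_{\xi\in S}\kappa_\xi d_\xi\,\chi_\xi(t)\overline{\chi_\xi(t')},\\
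 h_S(i,j,i',j')&=\tfrac12K_S(D_{ij},D_{i'j'})(Y_{ij}-Y_{i'j'})(C_{ij}-C_{i'j'}).
\end{align*}
Put $\bar a=(1,a)$ and $Z_{ij}=(Y_{ij},Y_{ij}C_{ij})$. Selection is based on
the node and dyad coefficients
\[
 F_\xi=E[\bar a(X_1)\otimes u_\xi(W_1)],\qquad
 G_\xi=E[Z_{12}\,\chi_\xi(D_{12})].
\]

\begin{algorithm}[Matching on selected frequencies]\label{alg:main}
Split the nodes into two fixed folds of sizes $\lfloor n/2\rfloor$ and
$\lceil n/2\rceil$. Carry out steps 1--3 for each fold $J$.
\begin{enumerate}[leftmargin=*]
\item For $\xi\in\Xi_n$, compute the sample averages $\widehat F_\xi$ and
$\widehat G_\xi$ over the nodes and dyads within the other fold.
\item Let $S$ be the union of the $n$ frequencies with the largest
$\|\widehat F_\xi\|$ and the $n^2$ frequencies with the largest
$\|\widehat G_\xi\|$. Break ties by a fixed order, and take $S=\Xi_n$ if
$|\Xi_n|\le n^2$.
\item For $i\in J$, let $\bar h_i$ be the average of $h_S(i,j,i',j')$ over
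distinct $j,i',j'\in J\setminus\{i\}$. Set
$\widehat\Delta_J=|J|^{-1}\sum_{i\in J}\bar h_i$ and
$\widehat\psi_i=4(\bar h_i-\widehat\Delta_J)$.
\item Report $\widehat\Delta=n^{-1}\sum_{i=1}^n\bar h_i$.
\end{enumerate}
\end{algorithm}

Define the influence function of the full matched moment and its variance by
\[
 \psi_n(U_1)=4\bigl\{E[h_{\Xi_n}(1,2,3,4)\mid U_1]-\Delta_n\bigr\},
 \qquad v_n^2=E\|\psi_n(U_1)\|^2 .
\]
Since $K\ge0$ and $E K(t,D_{34})\le L^2$, we have $\|\Delta_n\|\le2L^2$ and
$\|\psi_n\|\le16L^2$.

\begin{theorem}[Dimension-free expansion]\label{thm:expansion}
Under Assumptions~\ref{ass:sampling}--\ref{ass:instrument}, for every matching
kernel with $r_n\le1$,
\[
 E\Bigl\|\widehat\Delta-\Delta_n-\frac1n\sum_{i=1}^n\psi_n(U_i)\Bigr\|^2\lesssim r_n^2,
 \qquad
 \max_{i\le n}E\|\widehat\psi_i-\psi_n(U_i)\|^2\lesssim r_n .
\]
\end{theorem}

Theorem~\ref{thm:expansion} uses neither $H_0$ nor any smoothness. To see the
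source of the rate, let
$\sigma_\xi^2=E\|E[Z_{12}\chi_\xi(D_{12})\mid U_1]\|^2$. Bessel's inequality
bounds both $\sum_\xi d_\xi\|F_\xi\|^2$ and $\sum_\xi d_\xi\sigma_\xi^2$.
Omitting frequency $\xi$ causes a bias of order
$d_\xi\|G_\xi\|\|F_\xi\|^2$. The node coefficient is squared because the two
nodes of a dyad are independent. With high probability, every omitted
frequency has $\|F_\xi\|\lesssim\sqrt{r_n}$ and
$\|G_\xi\|\lesssim\sigma_\xi\sqrt{r_n}+r_n$. The total bias is then at most a
multiple of
\[
 r_n\sum_\xi d_\xi\bigl(\sigma_\xi\|F_\xi\|+\|F_\xi\|^2\bigr)\lesssim r_n,
\]
however many frequencies are omitted.

\begin{remark}[Unbounded outcomes]
Suppose only that $E|Y_{12}|^q\le L$ for some $q>2$. Clip the outcome at
$\pm t$, where $t=n^{1/q}$, and apply Theorem~\ref{thm:expansion} after
dividing by $t$. Both $\Delta_n$ and $\psi_n$ are linear in the outcome, with
$\|\Delta_n\|\lesssim E|Y_{12}|$ and $v_n^2\lesssim EY_{12}^2$. Clipping thus
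changes $\Delta_n$ by $O(t^{1-q})$ and the linear term by
$O(t^{1-q/2}/\sqrt n)$ in root mean square. The first bound of the theorem
holds with $n^{1/q}r_n$ in place of $r_n$.
\end{remark}

\begin{remark}[Computation]
Step 1 visits every frequency in $\Xi_n$, so its cost is exponential in $k$.
For binary attributes, finding the large $F_\xi$ includes the problem of
learning parities with noise \citep{bkw2003}. Our results concern statistical
rates only.
\end{remark}

\subsection{CvM statistic and multiplier bootstrap}

Let $T_n=\|\widehat\Delta\|$. For the omnibus instrument, $T_n^2$ is a CvM
statistic. Draw standard normal multipliers $\zeta_1,\ldots,\zeta_n$
independently of each other and of the data, and set
$\Delta^*=n^{-1}\sum_i\zeta_i\widehat\psi_i$. Let $c_n^*$ be the conditional
$(1-\alpha)$ quantile of $\|\Delta^*\|$, for fixed $\alpha\in(0,1)$. The test
rejects when
\begin{equation}\label{eq:test}
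 T_n>(1+\epsilon_n)c_n^*+\eta_n,\qquad
 \epsilon_n=\ell_n^{-1/2}+(\ell_n/\sqrt n)^{1/2},\qquad
 \eta_n=r_n/\epsilon_n .
\end{equation}
If $\ell_n=o(\sqrt n)$, then $\epsilon_n\to0$ and $\sqrt n\,\eta_n\to0$. These
adjustments protect size near degeneracy, in the manner of the uniformity
factor of \citet{as2013}.

\subsection{Validity and power}

Let $\GG_n$ be a centered Gaussian element of $\HH$ with the covariance
operator of $\psi_n(U_1)$, and let $z_n(\cdot)$ be the quantile function of
$\|\GG_n\|$. Call a class of processes \emph{nondegenerate} if the largest
eigenvalue of this operator is bounded away from zero over the class for all
large $n$. In the next theorem, the controls, kernel, and instrument may all
change with $n$.

\begin{theorem}[Uniform validity and power]\label{thm:test}
Suppose Assumptions~\ref{ass:sampling}--\ref{ass:instrument} hold and
$\ell_n=o(\sqrt n)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
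\item For every constant $c<\infty$,
\[
 \limsup_{n\to\infty}\ \sup_{P\in\calP(L):\,\|\Delta_n\|\le cr_n}P(\text{reject})\le\alpha .
\]
\item Uniformly over any nondegenerate subclass of $\calP(L)$,
\[
 P(\text{reject})-P\bigl\{\|\GG_n+\sqrt n\,\Delta_n\|>z_n(1-\alpha)\bigr\}\to0 .
\]
In particular, $P(\text{reject})\to\alpha$ uniformly over the members with
$\|\Delta_n\|\le cr_n$.
\item $P(\text{reject})\to1$ along every sequence in $\calP(L)$ with
$\|\Delta_n\|/(v_n/\sqrt n+\eta_n)\to\infty$.
\end{enumerate}
\end{theorem}

Part (i) places no lower bound on $v_n$. We do not claim exactness under
degeneracy, where limits can be non-Gaussian \citep{menzel2021,hls2026} and
the test may be conservative.

\begin{corollary}[Every dimension and every H\"older exponent]\label{cor:main}
Fix a standard vector of controls. Use the omnibus instrument and the kernel
of order $M=\lceil\exp\{(\log n)^2\}\rceil$. Then $r_n=O((\log n)^2/n)$, and
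the following hold for all $s\in(0,1]$ and all finite $H$ and $L$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The test has asymptotic level $\alpha$ uniformly over the null processes
in $\calP(L)$ with $(s,H)$-H\"older $m$. Its rejection probability tends to
$\alpha$ uniformly over any nondegenerate subclass of these.
\item It is consistent against every fixed process in $\calP(L)$ that violates
$H_0$.
\item Add $t_ng(X_i,X_j)$ to the outcome of a fixed null process from (i),
where $g$ is bounded, symmetric, and not almost surely a function of $D_{ij}$.
If the outcome remains bounded by one and $\sqrt n\,t_n\to\infty$, the power
tends to one.
\end{enumerate}
If instead the controls are $k=o(\sqrt n)$ agreement indicators, (i) holds
with no restriction on $m$.
\end{corollary}

The test uses none of $s$, $H$, and $L$. For fixed controls
$\eta_n=O((\log n)^3/n)$. When $v_n=O(n^{-1/2})$, the detection threshold in
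Theorem~\ref{thm:test}(iii) is therefore within a logarithmic factor of the
rate $1/n$ that \citet{hls2026} obtain for a parametric null under degeneracy.

\begin{remark}[Some regularity is needed]
For a continuous difference, the restriction on $m$ cannot be removed
altogether. The reason is that of \citet{sp2020}. Let $W_i$ be uniform on
$\R/\Z$. Given the attributes, draw independent signs $V_i$ and $Y_{ij}$ with
means $\cos(2\pi\xi W_i)$ and $\cos\{2\pi\xi(W_i-W_j)\}$, so that $H_0$ holds.
The density of the data is a trigonometric polynomial in
$(\xi W_1,\ldots,\xi W_n)$. By the Riemann--Lebesgue lemma, the rejection
probability of any test converges, as the integer $\xi\to\infty$, to its value
when the $\xi W_i$ are replaced by independent unobserved uniform phases. In
that model $E[Y_{12}\mid D_{12}]=0$ and $E[Y_{12}V_1V_2]=1/4$, so $H_0$ fails.
\end{remark}

\subsection{Coefficients in a partially linear model}

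Now let $C_{ij}$ be a scalar regressor. Write $\Gamma_n$, $\widehat\Gamma$,
$\psi_n^C$, and $\widehat\psi_i^C$ for $\Delta_n$, $\widehat\Delta$, $\psi_n$,
and $\widehat\psi_i$ computed with $C_{ij}$ as the outcome. Define
\[
 \beta_n=\frac{\Delta_n}{\Gamma_n},\quad
 \widehat\beta=\frac{\widehat\Delta}{\widehat\Gamma},\quad
 \varphi_n=\frac{\psi_n-\beta_n\psi_n^C}{\Gamma_n},\quad
 \widehat\omega^2=\frac1{n\widehat\Gamma^2}\sum_{i=1}^n
 (\widehat\psi_i-\widehat\beta\widehat\psi_i^C)^2 .
\]

\begin{corollary}[Inference on a coefficient]\label{cor:coef}
Suppose Assumptions~\ref{ass:sampling}--\ref{ass:instrument} hold with
$\HH=\R$, $\ell_n=o(\sqrt n)$, and $E\Var(C_{12}\mid D_{12})\ge c_1$ for a
fixed $c_1>0$. Uniformly over these processes,
\[
 \widehat\beta-\beta_n=\frac1n\sum_{i=1}^n\varphi_n(U_i)+O_p(r_n).
\]
If also $E\varphi_n(U_1)^2\ge c_1$, then
$\sqrt n(\widehat\beta-\beta_n)/\widehat\omega$ converges uniformly in
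distribution to $N(0,1)$. If
$E[Y_{12}\mid C_{12},D_{12}]=\beta C_{12}+m(D_{12})$, then
$|\beta_n-\beta|\le b_n(m)/c_1^2$.
\end{corollary}

With the controls and kernel of Corollary~\ref{cor:main}, \eqref{eq:holder}
allows $\beta$ to replace $\beta_n$ uniformly over every H\"older ball. The
regression of $C_{12}$ on $D_{12}$ needs no smoothness.

\section{The Number of Controls}\label{sec:minimax}

We now show that the remainder in Theorem~\ref{thm:expansion} gives the right
limit on the number of controls. Let $W_i\in\{0,1\}^k$, let $D_{ij}$ list the
$k$ agreement indicators, and let $C_{ij}=V_iV_j$ with $V_i\in\{-1,1\}$. The
kernel is $K(t,t')=2^k\ind\{t=t'\}$, and $\beta_n$ equals the within-cell
coefficient
\[
 \beta(P)=\frac{E[p_D(D_{12})\Cov(Y_{12},C_{12}\mid D_{12})]}
               {E[p_D(D_{12})\Var(C_{12}\mid D_{12})]} .
\]
It is defined without a regression model, is zero under $H_0$, and equals
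$\beta$ in the partially linear model. Let $\calP_k(L)$ consist of the
processes in $\calP(L)$ with $E\Var(C_{12}\mid D_{12})\ge1/2$, and put
\[
 \rho_{n,k}=\min\{1,\ n^{-1/2}+k/n\}.
\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
There is a numerical constant $c_2>0$ such that, for all $n\ge8$, $k\ge1$, and
$L\ge1$,
\[
 c_2\,\rho_{n,k}\le\inf_{\widetilde\beta}\sup_{P\in\calP_k(L)}
 E|\widetilde\beta-\beta(P)|\lesssim\rho_{n,k},
\]
where the infimum is over all estimators. Moreover, for every test of $H_0$
against $|\beta(P)|\ge c_2\rho_{n,k}$ within $\calP_k(L)$, the two worst-case
error probabilities sum to at least $1/2$.
\end{theorem}

For large $k$, a fixed $L$ is a substantial restriction: no attribute pattern
may be more than $L$ times as likely as under the uniform law. The lower bound
holds even when $W_i$ is known to be uniform. It is a bound over all of
$\calP_k(L)$; we do not claim that it is sharp within the partially linear
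submodel.

\begin{remark}[Independent dyads]
Suppose instead that $(D_{ij},C_{ij},Y_{ij})$ are i.i.d.\ across dyads, with
$D_{ij}$ uniform on $\{0,1\}^k$. Following \citet{rr1997}, draw a random sign
function $g$. Given $D_{ij}$, let $C_{ij}$ and $Y_{ij}$ be independent signs
with mean $g(D_{ij})/2$, so that the coefficient is zero. With probability at
least $1-n^42^{-k}$, all $D_{ij}$ are distinct. On that event the data have
the same law as when $(C_{ij},Y_{ij})$ is independent of $D_{ij}$, with zero
means and coefficient $1/4$. Uniform consistency thus fails when
$2^k/n^4\to\infty$.
\end{remark}

\section{Conclusion}

Differences, sums, great-circle distances, and agreement indicators have
orthogonal bases that factor across the two nodes of a dyad. Under a bounded
outcome and a bounded attribute density, this structure makes the cost of
matching logarithmic in its resolution. The hypothesis that these controls
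alone determine the conditional mean can then be tested at the root-$n$ rate
for any fixed number of controls and any H\"older exponent. For binary
agreement indicators, the dependence of the rate on their number is optimal.

The results do not cover a model that includes both the sum and the difference
of one continuous attribute, or controls with their own dyad-level noise. The
constants depend on the density bound, which can be large in high dimensions.
Finding conditions under which the frequency search can be done quickly is
left open.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\large\textbf{Supplementary Materials}}\end{center}

Section~\ref{app:found} treats the controls and gives the summability and
concentration bounds. Section~\ref{app:expansion} proves
Theorem~\ref{thm:expansion}. Section~\ref{app:inference} proves the inference
results, and Section~\ref{app:minimax} proves Theorem~\ref{thm:minimax}.
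Hilbert spaces are complexified where needed. We write $u_{\xi\iota}$,
$\iota\le d_\xi$, for the coordinates of $u_\xi$, so that
$\|F_\xi\|^2=\sum_\iota\|E[\bar a(X_1)u_{\xi\iota}(W_1)]\|^2$.

\section{Technical Foundations}\label{app:found}

\subsection{Standard controls and identification}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
\emph{(i) The basis.}
In each case $u_0=1$. For (a), take one index from each pair $\pm\xi$ of
nonzero integer vectors and set
$u_\xi(w)=(\cos2\pi\xi^\top w,\sin2\pi\xi^\top w)^\top$. Then
$\chi_\xi=\cos2\pi\xi^\top(w-w')$, and the cosines span the even functions on
the torus. For (b), take $u_\xi(w)=\exp(2\pi\mathrm i\xi w)$, $\xi\in\Z$. For
(c), let $\sqrt{2\xi+1}\,u_\xi$ list a real orthonormal basis of the spherical
harmonics of degree $\xi$. The addition theorem gives $\|u_\xi\|=1$ and shows
that $\chi_\xi(t)$ is the Legendre polynomial of degree $\xi$ at $\cos t$.
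These polynomials are complete. For (d), with $q$ categories, let $u_1$ map
the categories to the vertices of a regular simplex inscribed in the unit
sphere of $\R^{q-1}$. It has mean zero and covariance $I/(q-1)$, and $\chi_1$
equals $1$ under agreement and $-1/(q-1)$ otherwise. For several controls,
tensor products of these maps satisfy Assumption~\ref{ass:harmonic}, because
$\lambda$ and $\nu$ are product measures.

\emph{(ii) The kernel.}
Define a symmetric Markov kernel on $\calW$ that moves the factors
independently. On a circle or sphere it has density proportional to
$(1+\cos\theta)^M$, where $\theta$ is the angle between the old and new
points. On a finite factor it is the identity. By rotation invariance, using
the Funk--Hecke formula on the sphere, it maps $u_\xi$ to $\kappa_\xi u_\xi$
for some real $\kappa_\xi\le1$, with $\kappa_0=1$. The function
$(1+x^\top x')^M$ is a positive semidefinite polynomial kernel of degree $M$.
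Hence $\kappa_\xi\ge0$, and $\kappa_\xi=0$ if any factor has degree above $M$.
Thus $\Xi_n=\{\xi:\kappa_\xi>0\}$ has at most $(2M+1)^k$ elements.

Let $W,W''$ be independent with law $\lambda$, and obtain $W'$ from $W$ by one
Markov step. Put $t=\phi(W,W'')$ and $t'=\phi(W',W'')$. Both have law $\nu$,
and $E[\chi_\xi(t')\mid W,W'']=\kappa_\xi\chi_\xi(t)$. Therefore
\[
 E[\overline{g(t)}\,g'(t')]=\iint\overline{g(x)}\,K(x,y)\,g'(y)\,d\nu(x)\,d\nu(y)
\]
for basis functions $g,g'$, and by continuity for all $g,g'\in L_2(\nu)$. So
$K$ is the density of $(t,t')$ and is nonnegative.

Finally, $\dist(t,t')$ is at most the distance between $W$ and $W'$. The
function $\cos^{2M}(\theta/2)$ is at most $e^{-M\theta^2/4}$ on $[0,\pi]$ and
is bounded away from zero on $[0,M^{-1/2}]$. Each factor therefore moves by a
mean squared distance $O(1/M)$. This gives the stated bound and, since $u_\xi$
is continuous, $\kappa_\xi\to1$. If all factors are finite, then $t=t'$ and
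$|\Xi_n|=2^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ident}]
Under $H_0$, conditioning on $X_1,\ldots,X_4$ replaces each $Y_{ij}$ in
\eqref{eq:Delta} by $m(D_{ij})$. Since $\|C_{12}-C_{34}\|\le2$, (i) follows.

For (ii), let $m(t)=E[Y_{12}\mid D_{12}=t]$ and regard $K$ as an operator on
$L_2(\nu)$. By symmetry,
\[
 \Delta_n=E[Y_{12}C_{12}\,(Kp_D)(D_{12})]-E[C_{12}\,\{K(mp_D)\}(D_{12})].
\]
The eigenvalues $\kappa_\xi$ are bounded and tend to one, so $Kg\to g$ in
$L_2(\nu)$ for every $g$. Hence $\Delta_n\to\Delta$. For the omnibus
instrument,
\[
 \Delta(x,y)=E[\{Y_{12}-m(D_{12})\}p_D(D_{12})\ind\{X_1\preceq x\}\ind\{X_2\preceq y\}].
\]
This function is continuous from above. If it vanishes almost everywhere, it
therefore vanishes everywhere. A finite signed measure is determined by its
values on lower orthants, so
$\{E[Y_{12}\mid X_1,X_2]-m(D_{12})\}p_D(D_{12})=0$ almost surely. Since
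$p_D(D_{12})>0$ almost surely, $H_0$ holds. The converse is immediate.
\end{proof}

\subsection{Summability}

Orthonormality and the density bounds give, for finitely many Hilbert-valued
coefficients,
\begin{align}
 E\Bigl\|\sum_\xi d_\xi c_\xi\chi_\xi(D_{12})\Bigr\|^2
 &\le L^2\sum_\xi d_\xi\|c_\xi\|^2,\label{eq:synD}\\
 E\Bigl\|\sum_{\xi,\iota}d_\xi c_{\xi\iota}u_{\xi\iota}(W_1)\Bigr\|^2
 &\le L\sum_{\xi,\iota}d_\xi\|c_{\xi\iota}\|^2.\label{eq:synW}
\end{align}

\begin{lemma}[Summability]\label{lem:bessel}
For any square-integrable Hilbert-valued function $A_{12}$ of
$(U_1,U_2,U_{12})$,
\begin{equation}\label{eq:besselA}
 \sum_\xi d_\xi E\bigl\|E[A_{12}\chi_\xi(D_{12})\mid U_1]\bigr\|^2\le L\,E\|A_{12}\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:bessel}
 \sum_\xi d_\xi\|F_\xi\|^2\le2L,\qquad
 \sum_\xi d_\xi\sigma_\xi^2\le2L,\qquad \|G_\xi\|\le\sigma_\xi,
\end{equation}
and, for $B_{12}=1$ or $B_{12}=C_{12}$,
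\begin{equation}\label{eq:square}
 \|E[B_{12}\chi_\xi(D_{12})]\|\le2\|F_\xi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ have density $p_W\le L$, and let $g$ be a square-integrable
Hilbert-valued variable. Bessel's inequality for
$w\mapsto p_W(w)E[g\mid W=w]$ gives
\begin{equation}\label{eq:basic}
 \sum_{\xi,\iota}d_\xi\|E[g\,u_{\xi\iota}(W)]\|^2
 \le\int p_W(w)^2\|E[g\mid W=w]\|^2d\lambda(w)\le L\,E\|g\|^2 .
\end{equation}
Taking $g=\bar a(X_1)$ proves the first bound in \eqref{eq:bessel}. Since
$\chi_\xi(D_{12})=\sum_\iota u_{\xi\iota}(W_1)u_{\xi\iota}(W_2)$ and
$\|u_\xi(W_1)\|=1$, Cauchy--Schwarz gives
\[
 \|E[A_{12}\chi_\xi(D_{12})\mid U_1]\|^2
 \le\sum_\iota\|E[A_{12}u_{\xi\iota}(W_2)\mid U_1]\|^2 .
\]
Applying \eqref{eq:basic} conditionally on $U_1$ proves \eqref{eq:besselA}.
The choice $A=Z$ and Jensen's inequality give the rest of \eqref{eq:bessel}.

By independence of the two nodes,
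$E[C_{12}\chi_\xi(D_{12})]=\sum_\iota\Lambda(f_\iota,f_\iota)$, where
$f_\iota=E[a(X_1)u_{\xi\iota}(W_1)]$. For real $x$ and $y$, the complex
bilinear extension satisfies
$\|\Lambda(x+\mathrm iy,x+\mathrm iy)\|\le(\|x\|+\|y\|)^2\le2\|x+\mathrm iy\|^2$.
This proves \eqref{eq:square} for $C_{12}$. The case $B_{12}=1$ uses the
constant coordinate of $\bar a$ in the same way.
\end{proof}

\subsection{Concentration}

We use two published inequalities. The first is Bernstein's inequality in a
Hilbert space \citep{pinelis1994}. If $g_1,\ldots,g_N$ are i.i.d.\ and
centered, with $\|g_i\|\le b$ and $E\|g_i\|^2\le\sigma^2$, then for a
numerical constant $c$ and all $x>0$,
\begin{equation}\label{eq:bernstein}
 P\Bigl\{\Bigl\|\frac1N\sum_ig_i\Bigr\|>c\Bigl(\sigma\sqrt{x/N}+bx/N\Bigr)\Bigr\}\le2e^{-x}.
\end{equation}
The second is due to \citet{rio2009}. For real martingale differences $g_i$
and $q\ge2$, the $L_q$ norms satisfy
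\begin{equation}\label{eq:rio}
 \Bigl\|\sum_ig_i\Bigr\|_q^2\le(q-1)\sum_i\|g_i\|_q^2 .
\end{equation}
It extends to Hilbert-valued differences by evaluating an independent
isonormal Gaussian process at each $g_i$, which multiplies every $L_q$ norm by
the same constant.

\begin{lemma}[Omitted frequencies]\label{lem:select}
Fix a fold, let $S$ be its selected set, and suppose $r_n\le1$. Outside an
event of probability at most $5n^{-2}$ that depends only on the other fold,
every $\xi\in\Xi_n\setminus S$ satisfies
\begin{equation}\label{eq:small}
 \|F_\xi\|\lesssim\sqrt{r_n},\qquad \|G_\xi\|\lesssim\sigma_\xi\sqrt{r_n}+r_n .
\end{equation}
\end{lemma}

\begin{proof}
\emph{(i) Uniform deviations.}
Label the nodes of the other fold $1,\ldots,N$, where $N\ge n/3$. Fix $\xi$
and put
\[
 g_i=E[Z_{ij}\chi_\xi(D_{ij})\mid U_i]-G_\xi,\qquad
 e_{ij}=Z_{ij}\chi_\xi(D_{ij})-G_\xi-g_i-g_j .
\]
These variables are bounded by a numerical constant because $|\chi_\xi|\le1$.
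Also $E\|g_i\|^2\le\sigma_\xi^2$, $E[e_{ij}\mid U_i]=E[e_{ij}\mid U_j]=0$, and
\[
 \widehat G_\xi-G_\xi=\frac2N\sum_ig_i+\binom N2^{-1}\sum_j\sum_{i<j}e_{ij}.
\]
The inner sums are martingale differences in $j$. Given $U_j$, the terms of
each inner sum are independent and centered. Two applications of
\eqref{eq:rio} show that the last term has $L_q$ norm $O(q/n)$. With
$q=2\ell_n$, Markov's inequality bounds it by $O(r_n)$ outside an event of
probability $e^{-2\ell_n}$. Apply \eqref{eq:bernstein} with $x=2\ell_n$ to the
average of the $g_i$ and to $\widehat F_\xi-F_\xi$. Since
$|\Xi_n|e^{-2\ell_n}\le n^{-2}$, with probability at least $1-5n^{-2}$ we have,
for all $\xi\in\Xi_n$,
\begin{equation}\label{eq:dev}
 \|\widehat F_\xi-F_\xi\|\lesssim\sqrt{r_n},\qquad
 \|\widehat G_\xi-G_\xi\|\lesssim\sigma_\xi\sqrt{r_n}+r_n .
\end{equation}

\emph{(ii) Ranking.}
Let $\xi\in\Xi_n\setminus S$. There are $n$ frequencies $\xi'$ with
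$\|\widehat F_{\xi'}\|\ge\|\widehat F_\xi\|$. By \eqref{eq:bessel}, one of
them has $\|F_{\xi'}\|^2\le2L/n$. Since $r_n\ge1/n$, \eqref{eq:dev} at $\xi'$
and $\xi$ gives the first bound in \eqref{eq:small}. Similarly, there are
$n^2$ frequencies $\xi'$ with $\|\widehat G_{\xi'}\|\ge\|\widehat G_\xi\|$,
and one of them has $\|G_{\xi'}\|\le\sigma_{\xi'}\le\sqrt{2L}/n$. Then
\eqref{eq:dev} at $\xi'$ gives $\|\widehat G_\xi\|\lesssim r_n$, and
\eqref{eq:dev} at $\xi$ gives the second bound.
\end{proof}

\section{Expansion of the Estimated Moment}\label{app:expansion}

For a fixed set $S\subset\Xi_n$, write $h_S=h_S(1,2,3,4)$, $\Delta_S=Eh_S$,
and $\psi_S(U_1)=4\{E[h_S\mid U_1]-\Delta_S\}$. These quantities are additive
over disjoint sets. The kernel $h_S$ is unchanged by swapping the nodes within
a dyad or swapping the two dyads, so all four nodes have the same projection.
Expanding the product gives
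\begin{equation}\label{eq:terms}
 h_S=\tfrac12K_S(D_{12},D_{34})\sum_{(A,B)}\pm\,(A_{12}B_{34}+B_{12}A_{34}),
\end{equation}
where $(A,B)=(YC,1)$ has a plus sign and $(A,B)=(Y,C)$ a minus sign. In each
pair one factor is scalar, both have norm at most one, and
$\|E[A_{12}\chi_\xi(D_{12})]\|\le\|G_\xi\|$.

\subsection{Omitted frequencies}

\begin{lemma}[Bias and influence]\label{lem:bias}
For every $R\subset\Xi_n$, $\|\Delta_R\|+E\|\psi_R(U_1)\|^2\lesssim1$. If
\eqref{eq:small} holds for all $\xi\in R$, then
$\|\Delta_R\|+E\|\psi_R(U_1)\|^2\lesssim r_n$.
\end{lemma}

\begin{proof}
Write $A_\xi=E[A_{12}\chi_\xi(D_{12})]$ and $B_\xi=E[B_{12}\chi_\xi(D_{12})]$.
Disjoint dyads are independent, so
\[
 E[K_R(D_{12},D_{34})A_{12}B_{34}]=\re\sum_{\xi\in R}\kappa_\xi d_\xi A_\xi\overline{B_\xi}.
\]
By \eqref{eq:terms} and \eqref{eq:square},
\begin{equation}\label{eq:biasR}
 \|\Delta_R\|\lesssim\sum_{\xi\in R}d_\xi\|G_\xi\|\|F_\xi\|^2 .
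\end{equation}

Next consider the projections of the two kinds of term in \eqref{eq:terms}.
Integrating out dyad $(3,4)$ in the first gives
$A_{12}\re\sum_{R}\kappa_\xi d_\xi\overline{B_\xi}\chi_\xi(D_{12})$. By
Jensen's inequality, \eqref{eq:synD}, and \eqref{eq:square}, its conditional
mean given $U_1$ has second moment at most $4L^2\sum_Rd_\xi\|F_\xi\|^4$.

For the second kind with $(A,B)=(Y,C)$, the conditional mean given $U_1$ is
\[
 \Lambda\Bigl(a(X_1),\ \re\sum_{\xi\in R}\sum_\iota\kappa_\xi d_\xi\overline{A_\xi}\,
 E[a(X_2)u_{\xi\iota}(W_2)]\,u_{\xi\iota}(W_1)\Bigr).
\]
For $(A,B)=(YC,1)$ it is
$\re\sum_{R}\sum_\iota\kappa_\xi d_\xi\overline{A_\xi}E[u_{\xi\iota}(W_2)]u_{\xi\iota}(W_1)$.
By \eqref{eq:synW}, each has second moment at most
$L\sum_Rd_\xi\|G_\xi\|^2\|F_\xi\|^2$. With \eqref{eq:bessel}, this yields
\[
 E\|\psi_R(U_1)\|^2\lesssim\sum_{\xi\in R}d_\xi(\|F_\xi\|^2+\sigma_\xi^2)\|F_\xi\|^2
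 \lesssim\max_{\xi\in R}\|F_\xi\|^2 .
\]
The first claim follows from $\|F_\xi\|,\|G_\xi\|\le\sqrt2$ and
\eqref{eq:bessel}. Under \eqref{eq:small} the last display is $\lesssim r_n$,
and \eqref{eq:biasR} gives
\[
 \|\Delta_R\|\lesssim r_n\sum_\xi d_\xi\sigma_\xi\|F_\xi\|+r_n\sum_\xi d_\xi\|F_\xi\|^2\le4Lr_n
\]
by Cauchy--Schwarz and \eqref{eq:bessel}.
\end{proof}

\subsection{Retained frequencies}

\begin{lemma}[Expansion for a fixed set]\label{lem:ustat}
If step 3 of Algorithm~\ref{alg:main} uses a fixed set $S$ with $|S|\le2n^2$,
then
\[
 E\Bigl\|\widehat\Delta_J-\Delta_S-\frac1{|J|}\sum_{i\in J}\psi_S(U_i)\Bigr\|^2\lesssim n^{-2},
 \qquad E\|\widehat\psi_i-\psi_S(U_i)\|^2\lesssim n^{-1}\quad(i\in J).
\]
\end{lemma}

\begin{proof}
For a set $I$ of nodes, let $\mathcal F_I$ be generated by the $U_i$ and
$U_{ij}$ with $i,j\in I$.

\emph{(i) Two moment bounds.}
Orthonormality gives $\iint K_S^2\,d\nu\,d\nu\le|S|$, so
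\begin{equation}\label{eq:four}
 E\|h_S\|^2\lesssim|S|\lesssim n^2 .
\end{equation}
Let $A'$ be any of $1$, $Y$, $C$, and $YC$. Then
\[
 E[K_S(D_{12},D_{34})A'_{34}\mid\mathcal F_{\{1,2,3\}}]
 =\re\sum_{\xi\in S}\kappa_\xi d_\xi\,\chi_\xi(D_{12})\,
   \overline{E[A'_{34}\chi_\xi(D_{34})\mid U_3]} .
\]
Since $D_{12}$ is independent of $U_3$, \eqref{eq:synD} and
\eqref{eq:besselA} bound the second moment of this expression by $L^3$. By
\eqref{eq:terms}, symmetry, and Jensen's inequality,
\begin{equation}\label{eq:three}
 E\|E[h_S\mid\mathcal F_I]\|^2\lesssim1
 \quad\text{for every proper subset $I$ of }\{1,2,3,4\}.
\end{equation}

\emph{(ii) The average.}
The first error in the lemma is the average, over ordered quadruples of
distinct nodes in $J$, of
$h_S^\circ=h_S-\Delta_S-\frac14\sum_{i=1}^4\psi_S(U_i)$. This kernel also
satisfies \eqref{eq:four} and \eqref{eq:three}, and it has mean zero given any
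one node. Two of its terms are independent given $\mathcal F_I$, where $I$ is
their set of common nodes. Their expected inner product is thus zero if
$|I|\le1$, is $\lesssim1$ in absolute value if $|I|\in\{2,3\}$, and is
$\lesssim n^2$ if $|I|=4$. The last two cases make up fractions $O(n^{-2})$
and $O(n^{-4})$ of all pairs of quadruples. This proves the first bound. It
also gives $E\|\widehat\Delta_J-\Delta_S\|^2\lesssim n^{-1}$.

\emph{(iii) The node averages.}
Center the terms of $\bar h_i$ at their conditional mean given $U_i$, which is
$\Delta_S+\psi_S(U_i)/4$. Two centered terms that share only node $i$ are
uncorrelated. Pairs sharing two or three nodes make up a fraction $O(n^{-1})$,
and pairs sharing four a fraction $O(n^{-3})$. By \eqref{eq:four} and
\eqref{eq:three}, $E\|\bar h_i-\Delta_S-\psi_S(U_i)/4\|^2\lesssim n^{-1}$.
Together with (ii), this proves the second bound.
\end{proof}

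\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Fix a fold $J$ and condition on the variables within the other fold. This
fixes $S$ and $R=\Xi_n\setminus S$ and leaves the law of the variables within
$J$ unchanged. Since $\Delta_n=\Delta_S+\Delta_R$ and $\psi_n=\psi_S+\psi_R$,
\[
 \widehat\Delta_J-\Delta_n-\frac1{|J|}\sum_{i\in J}\psi_n(U_i)
 =\Bigl\{\widehat\Delta_J-\Delta_S-\frac1{|J|}\sum_{i\in J}\psi_S(U_i)\Bigr\}
  -\Delta_R-\frac1{|J|}\sum_{i\in J}\psi_R(U_i).
\]
Outside the exceptional event of Lemma~\ref{lem:select},
Lemmas~\ref{lem:bias} and~\ref{lem:ustat} bound the conditional second moment
by a multiple of $n^{-2}+r_n^2+r_n/n\le3r_n^2$. On that event, which has
probability at most $5n^{-2}$, they bound it by a constant. The unconditional
second moment is therefore $\lesssim r_n^2$. The identity
$\widehat\Delta=\sum_J(|J|/n)\widehat\Delta_J$ gives the first claim. The same
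argument applied to
$\widehat\psi_i-\psi_n(U_i)=\{\widehat\psi_i-\psi_S(U_i)\}-\psi_R(U_i)$ gives
the second.
\end{proof}

\section{Bootstrap Inference}\label{app:inference}

\subsection{Gaussian comparison}

Write $E^*$ and $P^*$ for expectation and probability over the multipliers
alone. Fix a smooth nonincreasing function $f_0$ equal to one on
$(-\infty,1/2]$ and zero on $[1,\infty)$. For $t\ge0$ and $\delta>0$, put
$f_{t,\delta}(x)=f_0\{(\|x\|-t)/\delta\}$. Then
\[
 \ind\{\|x\|\le t\}\le f_{t,\delta}(x)\le\ind\{\|x\|\le t+\delta\}.
\]
This function is constant for $\|x\|\le\delta/2$, so its $j$th derivative has
norm $O(\delta^{-j})$ for $j\le3$, uniformly in $t$.

\begin{lemma}[Smooth comparison]\label{lem:gauss}
Let $\varrho=v_n^2/(n^2\delta^3)$ and $f=f_{t,\delta}$. Under the conditions
of Theorem~\ref{thm:expansion},
\[
 \bigl|Ef(\widehat\Delta)-Ef(\Delta_n+\GG_n/\sqrt n)\bigr|
 +E\bigl|E^*f(\Delta^*)-Ef(\GG_n/\sqrt n)\bigr|
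 \lesssim\varrho+\sqrt\varrho+r_n/\delta .
\]
\end{lemma}

\begin{proof}
Write $\psi_i=\psi_n(U_i)$. By Theorem~\ref{thm:expansion}, replacing
$\widehat\Delta$ by $\Delta_n+n^{-1}\sum_i\psi_i$ costs $\lesssim r_n/\delta$.
Replacing $\Delta^*$ by $n^{-1}\sum_i\zeta_i\psi_i$ costs
$\lesssim\sqrt{r_n/n}/\delta\le r_n/\delta$.

The variables $\psi_i$, $\zeta_i\psi_i$, and $\GG_n$ are centered and have the
same covariance operator. Their norms have third moments $\lesssim v_n^2$,
because $\psi_i$ is bounded. Replace the summands one at a time by independent
copies of $\GG_n$ and use a third-order Taylor expansion. The total error is
$\lesssim nv_n^2/(n\delta)^3=\varrho$. This bounds the first term. It also
shows that $Q=E^*f(n^{-1}\sum_i\zeta_i\psi_i)$ satisfies
$|EQ-Ef(\GG_n/\sqrt n)|\lesssim\varrho$.

Since $E\zeta_i=0$, setting $\psi_i$ to zero changes $Q$ by at most a multiple
of $\min\{1,\|\psi_i\|^2/(n\delta)^2\}$. The square of this minimum is at most
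$\|\psi_i\|^3/(n\delta)^3$. The Efron--Stein inequality gives
$\Var(Q)\lesssim\varrho$.
\end{proof}

\subsection{Size and power}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
It suffices to argue along an arbitrary sequence of processes in the relevant
class. For large $n$, $r_n\le1$ and $\epsilon_n\le1$. Also $\epsilon_n\to0$,
$\epsilon_n\ell_n\to\infty$, and $\sqrt n\,\eta_n\to0$.

\emph{(i) Size.}
Fix $\gamma\in(0,1-\alpha)$ and let $z=z_n(1-\alpha-\gamma)/\sqrt n$. If
$v_n>0$ and $(\vartheta_j)$ are the covariance eigenvalues, then $\|\GG_n\|$
has a continuous distribution and, for $x>0$,
\[
 P\{\|\GG_n\|\le xv_n\}
 \le e^{1/2}E\exp\Bigl(-\frac{\|\GG_n\|^2}{2x^2v_n^2}\Bigr)
 =e^{1/2}\prod_j\Bigl(1+\frac{\vartheta_j}{x^2v_n^2}\Bigr)^{-1/2}\le e^{1/2}x .
\]
Hence $z\ge e^{-1/2}(1-\alpha-\gamma)v_n/\sqrt n$, which also holds when
$v_n=0$. Take $\delta=(\epsilon_nz+\eta_n)/4$. Then
$r_n/\delta\le4\epsilon_n\to0$ and
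\[
 \varrho=\frac{v_n^2}{n\delta^2}\cdot\frac1{n\delta}
 =O\Bigl(\frac1{\epsilon_n^2\,n\eta_n}\Bigr)
 =O\Bigl(\frac1{\epsilon_n\ell_n}\Bigr)\to0 .
\]
Lemma~\ref{lem:gauss} and $\|\Delta_n\|/\delta\to0$ give
\[
 P\{T_n>z+\delta\}\le1-Ef_{z,\delta}(\GG_n/\sqrt n)+o(1)\le\alpha+\gamma+o(1).
\]
Next, $c_n^*\ge z-\delta$ with probability tending to one. This is trivial
when $z\le\delta$. Otherwise $v_n>0$, and
\[
 P^*\{\|\Delta^*\|\le z-\delta\}\le E^*f_{z-\delta,\delta}(\Delta^*)
 \le1-\alpha-\gamma+o_p(1).
\]
When $c_n^*\ge z-\delta$, the threshold in \eqref{eq:test} is at least
$z+\epsilon_nz+\eta_n-2\delta=z+2\delta$. The limiting rejection probability
is thus at most $\alpha+\gamma$. Let $\gamma\downarrow0$.

\emph{(ii) Exactness and local power.}
Let the largest eigenvalue be at least $\vartheta>0$. Condition on the part of
$\GG_n$ orthogonal to a leading eigenvector. For any $x\in\HH$, the
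probability that $\|\GG_n+x\|^2$ lies in a given interval of length $y$ is
then at most $\sqrt{y/\vartheta}$. The distribution functions of
$\|\GG_n+x\|$ are therefore equicontinuous on bounded sets, uniformly in $n$
and $x$. Apply Lemma~\ref{lem:gauss} with $\delta=\gamma/\sqrt n$, let
$n\to\infty$, and then let $\gamma\downarrow0$. For every bounded sequence
$t_n$, this gives
\begin{equation}\label{eq:cdf}
 \begin{aligned}
 P\{\sqrt n\,T_n\le t_n\}-P\{\|\GG_n+\sqrt n\Delta_n\|\le t_n\}&\to0,\\
 P^*\{\sqrt n\|\Delta^*\|\le t_n\}-P\{\|\GG_n\|\le t_n\}&\to_p0 .
 \end{aligned}
\end{equation}
Chebyshev's inequality gives $z_n(x)\le v_n/\sqrt{1-x}$. By the second line of
\eqref{eq:cdf}, for each small $\gamma>0$, $\sqrt n\,c_n^*$ lies between
$z_n(1-\alpha-\gamma)$ and $z_n(1-\alpha+\gamma)$ with probability tending to
one.

Gaussian measures are log-concave \citep{borell1974}, so
$t\mapsto\log P\{\|\GG_n\|\le t\}$ is concave. Its inverse
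$y\mapsto z_n(e^y)$ is convex. These inverses are uniformly bounded near
$\log(1-\alpha)$ and hence uniformly Lipschitz there. It follows that
$\sqrt n\,c_n^*-z_n(1-\alpha)\to_p0$. The same is true with the threshold of
\eqref{eq:test} in place of $c_n^*$. The first line of \eqref{eq:cdf} and
equicontinuity prove the stated approximation. If $\|\Delta_n\|\le cr_n$, then
$\sqrt n\|\Delta_n\|\to0$, and equicontinuity gives the limit $\alpha$.

\emph{(iii) Consistency.}
Theorem~\ref{thm:expansion} gives $T_n\ge\|\Delta_n\|-O_p(v_n/\sqrt n+r_n)$.
Markov's inequality gives
$(c_n^*)^2\le\alpha^{-1}n^{-2}\sum_i\|\widehat\psi_i\|^2=O_p(v_n^2/n+r_n^2)$.
Since $r_n\le\eta_n$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Lemma~\ref{lem:standard} gives $\ell_n=O((\log n)^2)$. By \eqref{eq:holder},
$b_n(m)=o(1/n)$ uniformly over $(s,H)$-H\"older functions. Part (i) follows
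from Lemma~\ref{lem:ident}(i) and Theorem~\ref{thm:test}(i)--(ii). Part (ii)
follows from Lemma~\ref{lem:ident}(ii) and Theorem~\ref{thm:test}(iii).

For (iii), $\Delta_n$ is linear in the outcome. The null outcome contributes
$o(1/n)$. The added term contributes $t_n$ times a quantity that has a nonzero
limit, by Lemma~\ref{lem:ident}(ii) applied to a multiple of $g$. Since $v_n$
is bounded and $\eta_n=o(n^{-1/2})$, Theorem~\ref{thm:test}(iii) applies.

For agreement indicators, $b_n(m)=0$ for every $m$ and
$\ell_n=\log n+k\log2=o(\sqrt n)$.
\end{proof}

\subsection{Coefficients}

\begin{proof}[Proof of Corollary~\ref{cor:coef}]
Let $g(t)=\Var(C_{12}\mid D_{12}=t)\in[0,1]$. Given $D_{12}=t$ and
$D_{34}=t'$, the mean of $(C_{12}-C_{34})^2/2$ is at least
$\{g(t)+g(t')\}/2\ge g(t)g(t')$. Since $K\ge0$, $\kappa_\xi\ge0$, and
$\kappa_0=1$,
\begin{equation}\label{eq:denom}
 \Gamma_n\ge\sum_{\xi\in\Xi_n}\kappa_\xi d_\xi\bigl|E[g(D_{12})\chi_\xi(D_{12})]\bigr|^2
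 \ge\{E\Var(C_{12}\mid D_{12})\}^2\ge c_1^2 .
\end{equation}
Thus $\beta_n$ and $\varphi_n$ are uniformly bounded. Apply
Theorem~\ref{thm:expansion} to the outcomes $Y$ and $C$. It gives
$\widehat\Gamma=\Gamma_n+O_p(n^{-1/2})$ and
\[
 \widehat\beta-\beta_n=\frac{\widehat\Delta-\beta_n\widehat\Gamma}{\widehat\Gamma}
 =\frac1n\sum_i\varphi_n(U_i)+O_p(r_n+n^{-1}).
\]
The second bound of that theorem and the law of large numbers give
$\widehat\omega^2-E\varphi_n(U_1)^2\to_p0$. Lyapunov's theorem gives the
normal limit. All steps hold along any sequence of processes in the class.

In the partially linear model, conditioning on the regressors of both dyads
gives
\[
 \Delta_n-\beta\Gamma_n=\tfrac12E[K(D_{12},D_{34})\{m(D_{12})-m(D_{34})\}(C_{12}-C_{34})].
\]
Its absolute value is at most $b_n(m)$. Divide by $\Gamma_n\ge c_1^2$.
\end{proof}

\section{The Minimax Rate}\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
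\emph{(i) Upper bound.}
Here $r_n=(\log n+k\log2)/n\le n^{-1/2}+k/n$. The bound \eqref{eq:denom},
which holds for every $n$, gives $\Gamma_n\ge1/4$ and $|\beta(P)|\le8L^2$. If
$\rho_{n,k}=1$, use the estimator zero. Otherwise $r_n\le1$, and
$\widetilde\beta=\widehat\Delta/\max\{\widehat\Gamma,1/4\}$ satisfies
\[
 |\widetilde\beta-\beta(P)|\le4|\widehat\Delta-\Delta_n|+4|\beta(P)|\,|\widehat\Gamma-\Gamma_n|.
\]
Theorem~\ref{thm:expansion} bounds the expectation by a multiple of
$n^{-1/2}+r_n$.

\emph{(ii) Reduction.}
We construct a null process and a mixture of processes with
$|\beta(P)|\ge c\rho_{n,k}$, all in $\calP_k(1)$, where $c>0$ is numerical.
The $\chi^2$ divergence of the mixture from the null will be at most one, so
their total variation distance is at most $1/2$. Every test then has error sum
at least $1/2$. Applying this to the test
$\ind\{|\widetilde\beta|\ge c\rho_{n,k}/2\}$ shows that every estimator has
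worst-case risk at least $c\rho_{n,k}/8$. We may take $c_2=c/8$.

In both constructions the data are functions of i.i.d.\ triples
$(W_i,V_i,A_i)$, where $A_i$ is an unobserved sign. It suffices to bound the
divergence for these triples. Under the null they are uniformly distributed.

\emph{(iii) The case $k<6\sqrt n$.}
Let $Y_{ij}=V_iV_j(A_i+A_j)/2$. Under the uniform law, $H_0$ holds with $m=0$.
Under the alternative, keep the three variables independent and give $A_i$
mean $t=1/(2\sqrt n)$. Then $\Var(C_{12}\mid D_{12})=1$ and
$\beta(P)=t\ge\rho_{n,k}/14$. The divergence is $(1+t^2)^n-1\le e^{1/4}-1<1$.

\emph{(iv) The case $k\ge6\sqrt n$: alternatives.}
Let $Y_{ij}=A_iA_j$. Under the uniform law, $H_0$ again holds with $m=0$.
Identify $\{0,1\}^k$ with the vector space $\mathbb F_2^k$, and $D_{ij}$ with
$W_i+W_j$. The characters are $\chi_\xi(w)=(-1)^{\xi^\top w}$. Put
$R=\lceil4n/k\rceil$ and $\theta=R^{-1/2}$. Since $k\ge17$ and $4n/k\le k/9$,
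we have $R\le k/4$. Also $1/R\ge\min\{1,k/n\}/5\ge\rho_{n,k}/10$.

Draw linearly independent $\xi_1,\ldots,\xi_R\in\mathbb F_2^k$ uniformly at
random, and set
\[
 f(w)=\sin\Bigl\{\theta\sum_{l=1}^R\chi_{\xi_l}(w)\Bigr\}
 =\operatorname{Im}\prod_{l=1}^R\{\cos\theta+\mathrm i\,\chi_{\xi_l}(w)\sin\theta\}.
\]
Its Fourier coefficients $\widehat f$ vanish outside the span of the $\xi_l$.
For $x\in\mathbb F_2^R$ with $|x|$ nonzero entries,
\begin{equation}\label{eq:coeff}
 \widehat f\Bigl(\sum_lx_l\xi_l\Bigr)^2
 =\ind\{|x|\text{ is odd}\}\,(\sin^2\theta)^{|x|}(\cos^2\theta)^{R-|x|}.
\end{equation}
We have $\sin\theta\ge\theta/2$ and
$\cos^{R-1}\theta\ge\{1-1/(2R)\}^{R-1}\ge1/2$. The terms with $|x|=1$ and
Parseval's identity show that $Q=\sum_\xi\widehat f(\xi)^4$ lies in
$[1/(256R),1]$.

Let $P_f$ give $(W_i,V_i,A_i)$ the density $1+f(W_i)(V_i+A_i)/2$ with respect
to the uniform law. Then $W_i$ is uniform, $E[V_iA_i]=0$, and
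$E[V_i\mid W_i]=E[A_i\mid W_i]=f(W_i)/2$. Consequently $E[Y_{12}C_{12}]=0$ and
\[
 E[Y_{12}\mid D_{12}]=E[C_{12}\mid D_{12}]=\tfrac14\sum_\xi\widehat f(\xi)^2\chi_\xi(D_{12}).
\]
Hence $E\Cov(Y_{12},C_{12}\mid D_{12})=-Q/16$ and
$E\Var(C_{12}\mid D_{12})=1-Q/16$. Since $p_D\equiv1$, we obtain
$P_f\in\calP_k(1)$ and $|\beta(P_f)|\ge1/(4096R)$.

\emph{(v) The case $k\ge6\sqrt n$: divergence.}
For independent draws $f$ and $f'$,
\[
 1+\chi^2=E\bigl(1+\tfrac12\langle f,f'\rangle\bigr)^n
 \le E\exp\bigl(\tfrac n2|\langle f,f'\rangle|\bigr),
\]
with the inner product of $L_2(\lambda)$. Let $\mathcal I$ be the intersection
of the two spans and $j$ its dimension. In the coordinates $x$ of
\eqref{eq:coeff}, $\mathcal I$ is a $j$-dimensional subspace of
$\mathbb F_2^R$. Some set of $j$ coordinates determines its elements, so each
nonzero element has a nonzero entry in that set. The weights in
\eqref{eq:coeff} vanish at zero and are dominated by the law of $R$
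independent Bernoulli$(\sin^2\theta)$ variables. A union bound gives
\[
 \sum_{\xi\in\mathcal I}\widehat f(\xi)^2\le j\sin^2\theta\le j/R .
\]
The same holds for $f'$. Cauchy--Schwarz yields
$|\langle f,f'\rangle|\le j/R$, so $\frac n2|\langle f,f'\rangle|\le jk/8$.

The second span is a uniformly distributed $R$-dimensional subspace. It
contains $l$ given linearly independent vectors with probability at most
$2^{(R-k)l}$. The first span contains at most $2^{Rl}$ ordered $l$-tuples.
Therefore $P(j\ge l)\le2^{-(k-2R)l}\le2^{-kl/2}$, and
\[
 \chi^2\le\sum_{l\ge1}2^{-kl/2}e^{kl/8}\le\sum_{l\ge1}e^{-kl/5}<1,
\]
because $k\ge17$. This completes the construction required in (ii).
\end{proof}

\end{document}
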